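# A short proof of consistency and asymptotic normality of the sieve estimator for parabolic SPDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huebner and Lototsky (2000a) studied the sieve maximum likelihood estimate of a bounded time-dependent coefficient in a diagonalizable stochastic parabolic equation, based on $N$ spatial Fourier coefficients of the solution. They proved consistency and asymptotic normality as $N\to\infty$, under conditions on the orders of the operators, the initial value, the size of the sieve and, for normality, the approximation error. We give a shorter proof of both theorems by substituting two test functions into the likelihood equation. The proof also shows that their additional restriction on the growth of the sieve in the normality theorem is unnecessary.

**Key Words:** Method of sieves, maximum likelihood estimation, Galerkin method, duality, stochastic partial differential equations.

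**Running headline:** A short proof for the sieve estimator

**AMS subject classification:** 60H15, 62G05, 62G20

## 1 Introduction

The method of sieves of Grenander (1981) estimates an unknown function by maximizing the likelihood over a finite dimensional space that grows with the amount of data. Nguyen and Pham (1982) applied it to a time-dependent drift coefficient of a linear diffusion, and McKeague (1986) to semimartingale regression.

For stochastic partial differential equations (SPDEs), the amount of data can be measured by the number $N$ of observed Fourier coefficients. Huebner and Rozovskii (1995) developed this approach for a constant parameter; see Lototsky (2009) and Cialenco (2018) for surveys. For the function $\theta_0$ in the equation

$$du=(A_0+\theta_0(t)A_1)u\,dt+dW,$$

Huebner and Lototsky constructed a sieve estimate (2000a) and a kernel estimate (2000b). The first of these papers, cited below as HL, contains the only proof known to us that the sieve estimate is consistent and asymptotically normal.

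That proof inverts the random information matrix by a Neumann series. It obtains a central limit theorem for the product of this matrix and the estimation error, and then removes the matrix by three applications of an auxiliary lemma. The last step requires a condition on the square of the dimension of the sieve. The limiting variance is found first for smooth $\theta_0$ and then by approximation.

Our objective is to prove the same theorems more directly. We regard the likelihood equation as a Galerkin equation and test it twice. Testing with the error gives consistency and a rate. Testing with the solution of a deterministic dual problem gives identity (5.9), which writes a linear functional of the error as a stochastic integral plus two remainders. The Cauchy–Schwarz inequality disposes of both. In this identity the random part of the information multiplies one deterministic function, so it need not be bounded over the whole sieve. This is why the condition on the square of the dimension disappears. The limiting variance is computed directly at the Lebesgue points of $\theta_0$.

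The two ways of testing are classical. In numerical analysis they are the energy estimate of Céa (1964) and the duality argument of Aubin (1967) and Nitsche (1968). In statistics the dual solution is known as a (sieve) Riesz representer; see Shen (1997) and Chen and Pouzo (2015). For series regression, Belloni et al. (2015) and Chen and Christensen (2015) obtained a similar relaxation of the growth conditions of Newey (1997), using random matrix inequalities. From HL we keep the splitting of the information into its mean and fluctuation, the bounds in Lemma 5.1 below, and the use of the martingale central limit theorem. The lemma is proved here in full, and no result of HL or of Huebner and Rozovskii (1995) is assumed.

Section 2 describes the model, Section 3 states the theorems, and Section 4 gives two examples. The proofs are in Section 5. The Appendix, which these proofs do not use, removes one more hypothesis from the consistency theorem.

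## 2 The Model

We write $x_k\sim y_k$ if $x_k/y_k$ has a finite positive limit. The time horizon $T$ is fixed.

Let $G$ be a smooth bounded domain in $\mathbb R^d$, with zero boundary conditions, or a smooth compact $d$-dimensional manifold. Let $A_0$ and $A_1$ be differential operators on $G$ of orders $m_0$ and $m_1$, and put $2m=\max(m_0,m_1)$ and $\lambda_k=k^{2m/d}$. Consider

$$du(t,x)=(A_0+\theta_0(t)A_1)u(t,x)\,dt+dW(t,x),\quad 0<t\le T,\qquad u(0,x)=u_0(x),\tag{2.1}$$

where $W$ is a cylindrical Brownian motion and $\theta_0$ is bounded and measurable. Two standing assumptions are taken from HL.

**(H1)** The space $L_2(G)$ has an orthonormal basis $\{\varphi_k\}$ with $A_0\varphi_k=\kappa_k\varphi_k$ and $A_1\varphi_k=\nu_k\varphi_k$.

**(H2)** We have $|\nu_k|\sim k^{m_1/d}$ and $\mu_k(t):=-(\kappa_k+\theta_0(t)\nu_k)\sim\lambda_k$. The second relation is uniform in the sense that $\alpha_k\le\mu_k(t)\le\beta_k$ on $[0,T]$ for some $\alpha_k\sim\beta_k\sim\lambda_k$.

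Finitely many of the $\mu_k$ may take negative values. The Fourier coefficients of $u$ in the basis $\{\varphi_k\}$ satisfy

$$du_k(t)=-\mu_k(t)u_k(t)\,dt+dw_k(t),\qquad u_k(0)=u_{0k},\tag{2.2}$$

with independent standard Brownian motions $w_k$. As in the computations of HL, the eigenvalues and Fourier coefficients are real. Equation (2.1) enters our arguments only through (2.2). The notation $u_0\in H^s(G)$ means that $\sum_k k^{2s/d}u_{0k}^2<\infty$.

## 3 Main Result

Denote the inner product and norm of $L_2(0,T)$ by $(\cdot,\cdot)$ and $\|\cdot\|$. Fix an orthonormal basis $\{h_j\}$ of this space and put $\theta_{0j}=(\theta_0,h_j)$. The sieve $\Theta_N$ is the linear span of $h_1,\dots,h_{d_N}$.

The observations are the paths of $u_1,\dots,u_N$ on $[0,T]$. With $X^N(t)=\sum_{k=1}^N\nu_k^2u_k^2(t)$, the log-likelihood is, up to a term free of $\theta$,

$$\sum_{k=1}^N\nu_k\int_0^T\theta\,u_k\,(du_k-\kappa_ku_k\,dt)-\frac12(X^N\theta,\theta).$$

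Its maximizer $\hat\theta^N$ over $\Theta_N$ is the sieve maximum likelihood estimate. It solves

$$(X^N\hat\theta^N,h_j)=\sum_{k=1}^N\nu_k\int_0^Th_j\,u_k\,(du_k-\kappa_ku_k\,dt),\qquad j=1,\dots,d_N.\tag{3.1}$$

This system has a unique solution almost surely as soon as $\nu_k\ne0$ for some $k\le N$. Indeed, $u_k(t)$ has a density for $t>0$. By Fubini's theorem, almost surely $X^N(t)>0$ for almost all $t$, so the form $(X^Nv,v)$ is positive definite.

The theorems use the following notation.

**(N1)** $q=2(m_1-m)/d$. Thus $\nu_k^2\sim k^q\lambda_k$.

**(N2)** $F_{q,N}=N^{q+1}/(q+1)$ if $q>-1$, and $F_{q,N}=\log N$ if $q=-1$. In both cases $F_{q,N}\to\infty$ and $F_{q,N}^{-1}\sum_{k\le N}k^q\to1$.

**(N3)** $\tilde\theta(t)=\lim_{k\to\infty}k^q\mu_k(t)/\nu_k^2$. By (H2), this function is bounded and bounded away from zero. The existence of the limit is used only for Theorem 3.2.

**(N4)** $Q_{1,N}=F_{q,N}^{-2}\sum_{k\le N}k^{2q}$ and $Q_{2,N}=F_{q,N}^{-1}\sum_{k\le N}k^q/\lambda_k$.

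**Theorem 3.1 (Consistency).** *Suppose that (H1) and (H2) hold, together with*

*(A1) $q\ge-1$ and $d_N\to\infty$;*

*(A2) $d_NQ_{1,N}\to0$;*

*(A3) $\sup_{0\le t\le T}\sum_{j\le d_N}h_j^2(t)\le D_N$, where $D_NQ_{2,N}\to0$;*

*(A4) $u_0$ is a non-random element of $H^{m-d/2}(G)$.*

*Then*

$$\|\hat\theta^N-\theta_0\|^2=O_P\Big(\frac{d_N}{F_{q,N}}+\sum_{j>d_N}\theta_{0j}^2\Big),\tag{3.2}$$

*and $\|\hat\theta^N-\theta_0\|\to0$ in probability.*

**Theorem 3.2 (Asymptotic Normality).** *Suppose that the hypotheses of Theorem 3.1 hold and that*

*(A6′) the sequence $F_{q,N}\sum_{j>d_N}\theta_{0j}^2$ is bounded.*

*Then, for each non-random $g\in L_2(0,T)$,*

$$\sqrt{F_{q,N}}\,(g,\hat\theta^N-\theta_0)\to\mathcal N\Big(0,\;2\int_0^Tg^2(t)\tilde\theta(t)\,dt\Big)\quad\text{in distribution.}$$

These statements contain Theorems 3.1 and 3.2 of HL. For normality, HL also assume (A5), namely $d_N^2Q_{1,N}\to0$, and their condition (A6) requires the sequence in (A6′) to tend to zero.

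HL define $Q_{1,N}$ and $Q_{2,N}$ with $\psi_N=\int_0^TEX^N(t)\,dt$ in place of $F_{q,N}$. Lemma 5.1(a), which uses neither (A2) nor (A3), shows that $\psi_N=O(F_{q,N})$. Their forms of (A2) and (A3) therefore imply ours.

## 4 Examples

In both examples $\{h_j\}$ is the cosine basis, for which we can take $D_N=2d_N/T$. We assume that $\sum_{j>n}\theta_{0j}^2=O(n^{-\gamma})$ for some $\gamma>0$.

**Example 1.** Let $du=\theta_0(t)u_{xx}\,dt+dW$ on $(0,1)$, with zero initial and boundary values and with $\theta_0$ between two positive constants. Then $q=2$, $F_{q,N}=N^3/3$, $\tilde\theta=\theta_0/\pi^2$, $Q_{1,N}\sim N^{-1}$ and $Q_{2,N}\sim N^{-2}$. For $d_N\sim N^s$, Theorem 3.2 applies when

$$3/\gamma\le s<1.$$

The range $3/\gamma<s<1$ is announced in the corresponding example of HL, but (A5) holds only for $s<1/2$. Theorem 3.2 justifies the whole range.

**Example 2.** Let $du=(\Delta u+\theta_0(t)u)\,dt+dW$ on a flat two-dimensional torus, with non-random $u_0\in L_2(G)$. Then $q=-1$, $F_{q,N}=\log N$, $Q_{1,N}\sim(\log N)^{-2}$ and $Q_{2,N}\sim(\log N)^{-1}$. For $d_N\sim(\log N)^s$, Theorem 3.2 applies when $1/\gamma\le s<1$.

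## 5 Proof of Theorems 3.1 and 3.2

Throughout, $N$ is sufficiently large and $F=F_{q,N}$. The letters $c,C$ denote positive constants that do not depend on $k$, $N$ or the time variables. We add two items of notation.

**(N5)** The normalized information density, its mean and its fluctuation are

$$\xi_N=X^N/F,\qquad\rho_N=E\xi_N,\qquad Y_N=\xi_N-\rho_N.$$

We also put $\rho=1/(2\tilde\theta)$.

**(N6)** $\Pi_N$ is the orthogonal projection onto $\Theta_N$, and $K_N=\sum_{j\le d_N}h_j^2$. Thus $\int_0^TK_N\,dt=d_N$, and $d_N\le TD_N$ under (A3). By the Cauchy–Schwarz inequality,

$$v^2(t)\le K_N(t)\|v\|^2,\qquad v\in\Theta_N.\tag{5.1}$$

The following lemma collects the facts about $\xi_N$ that we need.

**Lemma 5.1.** *Assume (H1), (H2), (A1) and (A4). Then*

*(a) $0\le\rho_N(t)\le C$;*

*(b) $EY_N^2(t)\le CQ_{1,N}\le C$.*

*If (A3) also holds, then*

*(c) $(\rho_Nv,v)\ge c\|v\|^2$ for all $v\in\Theta_N$;*

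*(d) $\rho_N(t)\to\rho(t)$ for almost all $t$.*

**Proof.** By (H2), $c\lambda_k-C\le\mu_k(t)\le C\lambda_k$ for all $k$ and $t$. Hence $U_k(s,t)=\exp(-2\int_s^t\mu_k(\tau)\,d\tau)$ satisfies, for a constant $C_0>0$,

$$e^{-C_0\lambda_k(t-s)}\le U_k(s,t)\le Ce^{-c\lambda_k(t-s)},\qquad0\le s\le t\le T.\tag{5.2}$$

By (2.2), the $u_k(t)$ are independent Gaussian variables. Their means $\bar u_k(t)$ and variances $\sigma_k^2(t)$ satisfy

$$\bar u_k^2(t)=u_{0k}^2U_k(0,t),\qquad\sigma_k^2(t)=\int_0^tU_k(s,t)\,ds.$$

Put $a_k=\lambda_ku_{0k}^2/k$, so that (A4) reads $\sum_ka_k<\infty$. From (5.2) and $\nu_k^2\le Ck^q\lambda_k$ we get

$$\nu_k^2\sigma_k^2(t)\le Ck^q,\qquad\nu_k^2\bar u_k^2(t)\le Ck^{q+1}a_k.\tag{5.3}$$

We also use, with $p=q$ and $p=2q$, the elementary inequality

$$k^{p+1}\le\max(1,p+1)\sum_{j\le N}j^p,\qquad k\le N,\quad p\in\mathbb R.\tag{5.4}$$

(a) We have

$$\rho_N=\frac1F\sum_{k\le N}\nu_k^2\sigma_k^2+\frac1F\sum_{k\le N}\nu_k^2\bar u_k^2.\tag{5.5}$$

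The first term is bounded by (5.3). By (5.3) and (5.4), the second is at most $C\sum_{k\ge1}a_k\min(1,k^{q+1}/F)$, which tends to zero by dominated convergence.

(b) The variance of $u_k^2(t)$ is $2\sigma_k^4+4\sigma_k^2\bar u_k^2$. Independence, (5.3) and (5.4) give

$$F^2\,EY_N^2(t)\le C\sum_{k\le N}\big(k^{2q}+k^{2q+1}a_k\big)\le C\sum_{k\le N}k^{2q}.$$

The sequence $Q_{1,N}$ is bounded because $\sum_{k\le N}k^{2q}\le(\sum_{k\le N}k^q)^2$.

(c) By (5.2), $\sigma_k^2(t)\ge(1-e^{-C_0\lambda_kt})/(C_0\lambda_k)$. Since $v^2(t)\le D_N\|v\|^2$, it follows that

$$(\sigma_k^2v,v)\ge\Big(\frac1{C_0\lambda_k}-\frac{D_N}{C_0^2\lambda_k^2}\Big)\|v\|^2.$$

Multiply by $\nu_k^2/F$ and sum over $k\le N$. As $\nu_k^2/\lambda_k\sim k^q$, we obtain $(\rho_Nv,v)\ge(c-CD_NQ_{2,N})\|v\|^2$, and (A3) gives the claim.

(d) We have $\lambda_k\to\infty$, because $m=0$ would give $Q_{2,N}\to1$, contrary to (A3). Let $t\in(0,T)$ be a Lebesgue point of $\theta_0$, and put $\ell=\lim_k\mu_k(t)/\lambda_k>0$. Since $|\nu_k|\le C\lambda_k$, for each fixed $s>0$ we have

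$$\int_{t-s/\lambda_k}^t|\mu_k(\tau)-\mu_k(t)|\,d\tau\le C\lambda_k\int_{t-s/\lambda_k}^t|\theta_0(\tau)-\theta_0(t)|\,d\tau\to0.$$

Thus $U_k(t-s/\lambda_k,t)\to e^{-2\ell s}$. By (5.2) and dominated convergence,

$$\mu_k(t)\sigma_k^2(t)=\frac{\mu_k(t)}{\lambda_k}\int_0^{\lambda_kt}U_k(t-s/\lambda_k,t)\,ds\to\frac12.$$

By (N3), this means that $k^{-q}\nu_k^2\sigma_k^2(t)\to\rho(t)$. Averaging with the weights $k^q$, whose sum diverges, shows that the first term in (5.5) tends to $\rho(t)$. The second tends to zero, as shown in (a). □

We now rewrite the likelihood equation. Put

$$M_N(t)=\sum_{k\le N}\nu_k\int_0^tu_k\,dw_k,\qquad b_N=\frac1F\sum_{j\le d_N}\Big(\int_0^Th_j\,dM_N\Big)h_j,$$

so that $d\langle M_N\rangle_t=F\xi_N(t)\,dt$. Split the error as

$$\delta_N=\hat\theta^N-\theta_0=e_N-r_N,\qquad e_N=\hat\theta^N-\Pi_N\theta_0\in\Theta_N,\qquad r_N=\theta_0-\Pi_N\theta_0.$$

Substituting $du_k-\kappa_ku_k\,dt=\theta_0\nu_ku_k\,dt+dw_k$ in (3.1) gives

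$$(\xi_N\delta_N,v)=(b_N,v),\qquad v\in\Theta_N.\tag{5.6}$$

By linearity, this holds almost surely for all $v\in\Theta_N$ at once, so $v$ may be random. Each theorem follows from one choice of $v$.

### 5.1 Consistency

Let $\eta_N=(\int_0^TY_N^2K_N\,dt)^{1/2}$. By (5.1), $\|Y_Nv\|\le\eta_N\|v\|$ on $\Theta_N$. Take $v=e_N$ in (5.6) and use Lemma 5.1(c):

$$(c-\eta_N)\|e_N\|^2\le(\xi_Ne_N,e_N)=(b_N+\xi_Nr_N,e_N)\le\big(\|b_N\|+\|\xi_Nr_N\|\big)\|e_N\|.\tag{5.7}$$

Parts (a) and (b) of the lemma and the Itô isometry give

$$E\eta_N^2\le Cd_NQ_{1,N},\qquad E\|b_N\|^2=\frac{(\rho_N,K_N)}F\le\frac{Cd_N}F,\qquad E\|\xi_Nr_N\|^2\le C\|r_N\|^2.$$

By (A2), $\eta_N\to0$ in probability. Hence (5.7) and Markov's inequality yield $\|e_N\|^2=O_P(d_N/F+\|r_N\|^2)$. Since $\|\delta_N\|^2=\|e_N\|^2+\|r_N\|^2$, this proves (3.2).

Finally, $\|r_N\|\to0$ by (A1). Since $Q_{2,N}\ge1/F$, we also have $d_N/F\le TD_NQ_{2,N}\to0$. Theorem 3.1 is proved. □

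### 5.2 Asymptotic Normality

By Lemma 5.1(c), there is a unique non-random $f_N\in\Theta_N$ such that

$$(\rho_Nf_N,v)=(g,v),\qquad v\in\Theta_N.\tag{5.8}$$

The functions $f_N$ converge in $L_2(0,T)$ to $f=g/\rho=2\tilde\theta g$. To see this, put $z=f_N-\Pi_Nf$. Then $c\|z\|^2\le(\rho_Nz,z)=(g-\rho_N\Pi_Nf,z)$, so

$$c\|z\|\le\|(\rho-\rho_N)f\|+C\|f-\Pi_Nf\|\to0$$

by Lemma 5.1(a), (d) and dominated convergence. It follows that $\|g-\rho_Nf_N\|\to0$ and, by Lemma 5.1(b), that $E\|Y_Nf_N\|^2\le CQ_{1,N}$.

Write $g=\xi_Nf_N-Y_Nf_N+(g-\rho_Nf_N)$ and take the inner product with $\delta_N$. To the first term apply (5.6) with $v=f_N$. The last term is orthogonal to $e_N$ by (5.8). The result is

$$(g,\delta_N)=(b_N,f_N)-(Y_Nf_N,\delta_N)-(g-\rho_Nf_N,r_N).\tag{5.9}$$

By (A6′), $\sqrt F\|r_N\|\le C$, and then $\sqrt F\|\delta_N\|=O_P(\sqrt{d_N})$ by (3.2). The Cauchy–Schwarz inequality and (A2) therefore give

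$$\sqrt F\,(Y_Nf_N,\delta_N)=O_P\big(\sqrt{d_NQ_{1,N}}\big)=o_P(1),\qquad\sqrt F\,(g-\rho_Nf_N,r_N)\to0.$$

The remaining term is $\sqrt F(b_N,f_N)=L_N(T)$, where $L_N(t)=F^{-1/2}\int_0^tf_N\,dM_N$. The quadratic variation of this martingale satisfies

$$\langle L_N\rangle_T=(\xi_Nf_N,f_N)=(g,f_N)+(Y_Nf_N,f_N)\to(g,f)=2\int_0^Tg^2\tilde\theta\,dt$$

in probability.

We finish with the martingale central limit theorem: if $L_N$ are continuous local martingales starting at zero and $\langle L_N\rangle_T$ tends in probability to a constant $V$, then $L_N(T)\to\mathcal N(0,V)$ in distribution. (Indeed, $L_N(T)=B_N(\langle L_N\rangle_T)$ for a standard Brownian motion $B_N$ on a possibly enlarged probability space, by Revuz and Yor [1999, Theorem V.1.7], and $B_N(\langle L_N\rangle_T)-B_N(V)\to0$ in probability.) Together with (5.9), this proves Theorem 3.2. □

## Appendix

**Proof that (A2) can be omitted from Theorem 3.1.** Section 5.1 uses (A2) only to obtain $|(Y_Nv,v)|\le\eta_N\|v\|^2$ on $\Theta_N$ with $\eta_N\to0$ in probability. We give another choice of $\eta_N$ with these properties.

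Let $p=2\max(1,q+1)$. For $v\in\Theta_N$ with $\|v\|=1$, Jensen's inequality and (5.1) give

$$|(Y_Nv,v)|^p\le\int_0^T|Y_N|^pv^2\,dt\le\int_0^T|Y_N|^pK_N\,dt=:\eta_N^p.$$

A polynomial $Z$ of degree at most two in jointly Gaussian variables satisfies $E|Z|^p\le C_p(EZ^2)^{p/2}$, with $C_p$ depending only on $p$ (Janson [1997, Theorem 5.10]). By Lemma 5.1(b), therefore, $E\eta_N^p\le Cd_NQ_{1,N}^{p/2}$.

Now $Q_{1,N}\le CF^{-1}\max_{k\le N}k^q$, which is at most $C/F$ for $q\le0$ and at most $C/N$ for $q>0$. In both cases $Q_{1,N}^{p/2}\le C/F$. Hence $E\eta_N^p\le Cd_N/F\to0$ by (A3), as required. This argument concerns consistency only; the proof of Theorem 3.2 does use (A2). □
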